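# On Interfering Gaussian Multiple Access Channels with Many Users: How Weak Can Very Strong Interference Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little interference power allows two interfering Gaussian multiple access channels to keep exactly their interference-free sum capacity. In the symmetric real model with total power $P$ per cell, decoding the interfering messages requires interference power $P(1+P)$. We show that with many users the right order is $P\ln P$. For any number of users and any nonzero cross gains, $(1+\sqrt2-o(1))P\ln P$ is necessary as $P\to\infty$. On the other hand, $(e+o(1))P\ln P$ suffices with probability tending to one under two assumptions: no user has more than a fraction $c/\ln P$ of the power, for a suitable constant $c$, and the cross gains are a common multiple of i.i.d. variables with a bounded density supported away from zero and infinity. The two bounds differ by less than 0.52 dB.

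**Index Terms:** Gaussian MAC, sum capacity, very strong interference, lattice codes, interference alignment.

## I. Introduction

In a multiple access channel (MAC), one receiver listens to several independent transmitters [1]. The Gaussian MAC has sum capacity $\frac12\ln(1+P)$, where $P$ is the total received power. It does not matter how many users share this power.

In an interference channel, each receiver also hears signals meant for another. Carleial [2] observed that such signals cost nothing if they are strong enough to be decoded and removed. With three or more transmit-receive pairs, lattice codes lower the required strength, because only the sum of the interfering signals has to be decoded [3].

Two MACs that interfere with each other form the IMAC, a model of a cellular uplink. Chaaban, Sezgin, Bandemer and Paulraj [4] studied it with two users per cell. They introduced *very strong combined interference*, a condition $\mathsf{INR}\ge P(1+P)$ on the total interference power, aimed at preserving the sum capacity rather than the whole capacity region. For two users per cell, Fritschek and Wunder [5] come within a constant gap of the interference-free sum capacity at $\mathsf{INR}\approx P^{3/2}$, outside an outage set of gains. For generic gains, the degrees of freedom approach their interference-free value as the number of users grows [6], [7]. These approximations do not say when the loss is exactly zero. We ask for the smallest combined interference power at which it is zero, when the number of users is arbitrary.

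A necessary condition is derived first. It holds for all codes and all nonzero cross gains, and gives $\mathsf{INR}\ge(1+\sqrt2-o(1))P\ln P$. The proof uses the Wasserstein method of Polyanskiy and Wu [8] and a dimension-free comparison between Gaussian noise and arbitrary additive noise.

An achievable scheme is then given in which all users of a cell share one lattice. It builds on compute-and-forward [9], its use for multiple access [10]–[12], and dithered Gaussian shaping [13]. For specially chosen powers and gains, it gives explicit sum capacity results at every $P$.

Finally, we treat cells with at least a constant times $\ln P$ users of comparable power, whose cross gains are drawn independently from a bounded density supported away from zero and infinity. With probability tending to one, $\mathsf{INR}\ge(e+o(1))P\ln P$ makes the interference harmless. In this regime the interference has to exceed the desired signal only by a factor of order $\ln P$, instead of $1+P$.

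## II. System Model

We use the symmetric real model of [4] with $K$ users per cell:
$$
Y_1=\sum_{i=1}^K X_i+\sum_{i=1}^K h_iX_i'+Z_1,\qquad
Y_2=\sum_{i=1}^K h_iX_i+\sum_{i=1}^K X_i'+Z_2 .
$$
The noises are independent, memoryless and standard Gaussian. The cross gains $h_i$ are **nonzero**, constant in time, and known to all nodes. The inputs $X_i$ and $X_i'$ have average power at most $P_i>0$. All $2K$ messages are independent. Receiver 1 wants those of the unprimed users, and receiver 2 wants the others. The sum capacity $C_\Sigma$ is defined with vanishing average error probability.

We write
$$
P=\sum_iP_i,\quad N=1+P,\quad \mathsf{INR}=\sum_ih_i^2P_i,\quad S_i=\frac{h_i^2P_i}{N},\quad S=\sum_i S_i=\frac{\mathsf{INR}}N .
$$
Rates are in nats, and $\mathsf h$ denotes differential entropy. Unless stated otherwise, $Z$ is a standard Gaussian vector independent of everything else.

Each cell has sum rate at most $\frac12\ln N$. We call the interference *harmless* if $C_\Sigma=\ln N$.

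## III. Main Results

We begin by reducing the question to a property of one cell.

**Definition 1.** An *ensemble* of length $n$ consists of a random variable $D$ and vectors $X=(X_1,\dots,X_K)$ in $\mathbb R^n$ that are conditionally independent given $D$, with $\mathbb E\|X_i\|^2\le nP_i$. Put
$$
U_i=h_iX_i/\sqrt N,\qquad V=\sum_iU_i,\qquad F(\gamma)=I(V;\sqrt\gamma\, V+Z\mid D).
$$
A sequence of ensembles with $n\to\infty$ is *good* if
$$
I\Big(X;\sum_iX_i+Z\,\Big|\,D\Big)=\frac n2\ln N-o(n),\tag{1}
$$
$$
F(N)-F(1)=o(n).\tag{2}
$$

The function $F$ is nondecreasing and concave, since $2F'(\gamma)$ is the minimum mean-square error (MMSE) of $V$ [14]. Hence (2) implies
$$
F(\gamma)-F(1)=o(n)\quad\text{for every fixed }\gamma\ge1.\tag{3}
$$

**Lemma 1.** *The interference is harmless if and only if a good sequence exists, and then one exists with constant $D$. Harmless interference stays harmless when all cross gains are multiplied by the same $\lambda\ge1$.*

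*Proof.* We use two facts about the quadratic Wasserstein distance [8, Corollary 4 and (5)]. If $A$ and $\tilde A$ have second moments at most $n\rho$, then
$$
|\mathsf h(A+Z)-\mathsf h(\tilde A+Z)|\le7\sqrt{n(1+\rho)}\;W_2(A+Z,\tilde A+Z).
$$
Also, Talagrand's inequality states that $W_2^2(G,\sqrt NZ)\le2N\,\mathrm{KL}(G\,\|\,\sqrt NZ)$.

Let the cells use independent ensembles $(D,X)$ and $(D',X')$, both satisfying (1). We may subtract conditional means, since this changes no mutual information and does not increase the power. Then $G=\sum_iX_i'+Z_2$ has $\mathbb E\|G\|^2\le nN$. By (1), the divergence of its law given $D'$ from that of $\sqrt NZ$ is $o(n)$ on average.

Adding an independent vector does not increase $W_2$. Applying the two facts given $(D,D')$, and averaging by the Cauchy–Schwarz inequality, we get
$$
\begin{aligned}
I(X';Y_2\mid D,D')&=\mathsf h(\sqrt NV+\sqrt NZ\mid D)-\mathsf h(\sqrt NV+Z\mid D)+o(n)\\
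&=\frac n2\ln N-[F(N)-F(1)]+o(n).
\end{aligned}\tag{4}
$$

If the interference is harmless, take codes with vanishing error and sum rate tending to $\ln N$. Fano's inequality gives (1) for both cells, with constant $D$ and $D'$. It also makes the left side of (4) at least $\frac n2\ln N-o(n)$, which gives (2).

Conversely, let both cells use independent copies of a good ensemble. Treat blocks of length $n$ as symbols and $(D,D')$ as a time-sharing variable. With random codebooks, and with the other cell treated as noise, each cell achieves the sum rate (4) per block. Hence $C_\Sigma=\ln N$.

Scaling the gains replaces $F(\gamma)$ by $F(\lambda^2\gamma)$, so the last claim follows from (3). ∎

### A. Necessary conditions for harmless interference

**Theorem 1.** *For any $K$, any powers and any nonzero cross gains, harmless interference requires*
$$
N\le\prod_{i=1}^K\big(1+\min\{S_i,P_i\}\big)\tag{5}
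$$
*and*
$$
N\le(1+S)\,e^{(\sqrt2-1)S}.\tag{6}
$$

Condition (6) gives $\mathsf{INR}\ge(1+\sqrt2)P\,(\ln P-O(\ln\ln P))$, uniformly in $K$. Condition (5) gives
$$
S\ge K(N^{1/K}-1)\ge\frac{(\ln N)^2}{2K}.\tag{7}
$$
Thus interference of power $O(P\ln P)$ can be harmless only if $K=\Omega(\ln P)$.

The proof of (6) rests on the following inequality. With the constant $\frac12$, it follows from the entropic Ruzsa triangle inequality [15]. We improve the constant by a stochastic coupling, in the spirit of Eldan [16] and Lehec [17].

**Lemma 2.** *Let $W$ and $U$ be independent vectors in $\mathbb R^n$ with finite second moments, and let $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. Then*
$$
I(W;W+Z)\le I(W;W+U)+\frac{\sqrt2-1}{2}\operatorname{Var}U .
$$

*Proof.* Fix $W$ and put $\Delta(U)=I(W;W+Z)-I(W;W+U)$. We may assume $\mathbb EU=0$.

Let $\tilde Z$ be standard Gaussian and possibly dependent on $U$, with $(U,\tilde Z)$ independent of $W$ and $I(U;\tilde Z)<\infty$. The chain rule gives
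$$
\Delta(U)\le I(W;\tilde Z-U\mid W+U)\le I(U;\tilde Z-U)=\mathsf h(\tilde Z-U)-\mathsf h(\tilde Z)+I(U;\tilde Z).
$$
Since $\mathsf h(A)\le\frac n2\ln2\pi+\frac12\mathbb E\|A\|^2$ for every vector $A$, it follows that
$$
\Delta(U)\le\tfrac12\operatorname{Var}U-\mathbb E\langle U,\tilde Z\rangle+I(U;\tilde Z).\tag{8}
$$

Let $c\ge0$ be the least constant such that $\Delta(U)\le\frac c2\operatorname{Var}U$ for all $U$. Taking $\tilde Z$ independent of $U$ shows that $c\le1$. Assume $c>0$, and take any $U$ with $\Delta=\Delta(U)>0$.

Observe $O_\gamma=\gamma U+B_\gamma$, where $B$ is an independent Brownian motion. The endpoint $O_\gamma$ is a sufficient statistic for $U$ given the path up to time $\gamma$. Put
$$
\hat U_\gamma=\mathbb E[U\mid O_\gamma],\qquad m(\gamma)=\mathbb E\|U-\hat U_\gamma\|^2,\qquad \phi(\gamma)=\Delta-I(U;O_\gamma).
$$
Then $\phi'=-m/2$ by [14]. The chain rule also gives
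$$
I(W;W+U\mid O_\gamma)\le I(W;W+U)+I(U;O_\gamma).
$$
Applying the definition of $c$ to the conditional laws of $U$, we obtain $\phi\le\frac c2m$.

In particular $\phi(\gamma)\le\Delta e^{-\gamma/c}$. So for each $x\in(0,1)$ there is a $\gamma$ with $\phi(\gamma)=x\Delta$. For this $\gamma$,
$$
J:=\int_0^\gamma m(t)^2dt\ge\int_0^\gamma\frac{2\phi}{c}\,(-2\phi')\,dt=\frac2c\,\Delta^2(1-x^2).
$$

By the innovations theorem [18, Ch. 7], $\tilde B_t=O_t-\int_0^t\hat U_s\,ds$ is a standard Brownian motion. Hence
$$
\tilde Z=J^{-1/2}\int_0^\gamma m(t)\,d\tilde B_t
$$
is standard Gaussian. It is a function of the observed path, so $I(U;\tilde Z)\le(1-x)\Delta$. Moreover, $d\tilde B_t=(U-\hat U_t)\,dt+dB_t$ and $\mathbb E\langle U,U-\hat U_t\rangle=m(t)$, so $\mathbb E\langle U,\tilde Z\rangle=\sqrt J$. Substituting in (8) yields
$$
\Delta\Big(x+\sqrt{2(1-x^2)/c}\Big)\le\tfrac12\operatorname{Var}U .
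$$
The maximum of the bracket over $x$ is $\sqrt{1+2/c}$. Since $U$ was arbitrary, $c\le(1+2/c)^{-1/2}$. This means $c^2+2c\le1$, that is, $c\le\sqrt2-1$. ∎

*Proof of Theorem 1.* Take a good sequence with constant $D$. For a set $\mathcal T$ of users, define $F_{\mathcal T}$ like $F$, with $\sum_{i\in\mathcal T}U_i$ in place of $V$. Revealing the other inputs can only reduce the MMSE of $V$, so $F_{\mathcal T}'\le F'$. Thus (3) holds for every $F_{\mathcal T}$.

Fix $\gamma\ge\max\{1,\,N/\min_ih_i^2\}$. Then $I(X_i;X_i+Z)\le F_{\{i\}}(\gamma)$. By (1) and independence,
$$
\frac n2\ln N-o(n)\le\sum_iI(X_i;X_i+Z)\le\sum_iF_{\{i\}}(\gamma).\tag{9}
$$
The $i$th term of the middle sum is at most $\frac n2\ln(1+P_i)$. It is also at most $F_{\{i\}}(1)+o(n)\le\frac n2\ln(1+S_i)+o(n)$. This proves (5).

Next write $[i]=\{1,\dots,i\}$. Apply Lemma 2 with $W=U_1+\dots+U_{i-1}$ and $U=U_i+Z'/\sqrt\gamma$, where $Z'$ is an independent standard Gaussian vector. Here $I(W;W+U)=F_{[i]}(\gamma)-F_{\{i\}}(\gamma)$. Using (3) for $F_{[i]}$, we get
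$$
F_{\{i\}}(\gamma)\le F_{[i]}(1)-F_{[i-1]}(1)+\frac{\sqrt2-1}{2}\,n\Big(S_i+\frac1\gamma\Big)+o(n).
$$
Sum over $i$, and use (9) and $F(1)\le\frac n2\ln(1+S)$. Letting $n\to\infty$ and then $\gamma\to\infty$ proves (6). ∎

If all cross gains are equal, $V$ is a multiple of $\sum_iX_i$. Then (1) and (3) force $\ln N\le\ln(1+S)$, which is the combined condition $\mathsf{INR}\ge P(1+P)$. Any improvement on it must therefore exploit differences between the gains.

For unequal gains, the combined condition alone is not sufficient, so [4, Theorem 3] needs additional conditions on the individual links. For example, $P_1=P_2=1$, $h_1=1$, $h_2=3$ satisfies it, but violates (5) because $\frac43\cdot2<3$.

### B. Sum capacity with a common lattice

A user may transmit several independent streams, or none. We first describe which sets of streams can be active together.

**Definition 2.** A *group* is a list of $k$ streams with cross gains $h_l$ and powers $p_l>0$. Take independent scalars $x_l\sim\mathcal N(0,p_l)$ and $z\sim\mathcal N(0,1)$, and put
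$$
u_l=h_lx_l/\sqrt N,\qquad y=\sum_lx_l+z,\qquad\Sigma=\operatorname{Cov}(u\mid y).
$$
The group is *$\sigma^2$-rich* if $\det(B\Sigma B^T)\ge\sigma^{2j}$ for every $j\ge1$ and every integer matrix $B$ with $j$ linearly independent rows. The empty group is rich for every $\sigma^2$.

**Lemma 3.** *Suppose a group has total power $P$ and is $\sigma^2$-rich, where $\sigma^2\ge s/(1+s)$ and $s=\sum_l\operatorname{Var}u_l$. Then its streams admit a good sequence of ensembles with $\mathbb E\|X_l\|^2=np_l$.*

*Proof.* Let $\Lambda\subset\mathbb R^n$, $n>k$, be a Haar-random lattice of covolume $v=(2\pi e\sigma^2)^{n/2}$. We use the Siegel–Rogers formula [19]: for $r<n$ and $\Phi\ge0$, the expected sum of $\Phi$ over linearly independent $r$-tuples of lattice vectors equals $v^{-r}\int\Phi$.

*Step 1: an entropy bound.* Let $G$ be an $n\times k$ matrix with i.i.d. $\mathcal N(0,\Sigma)$ rows and density $\varphi$, independent of $\Lambda$. Reducing each column modulo $\Lambda$, we have
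$$
H(G\mid\Lambda,G\bmod\Lambda)=\mathbb E\ln\sum_{\lambda\in\Lambda^k}\frac{\varphi(G+\lambda)}{\varphi(G)} .
$$
Call $L\subseteq\mathbb Z^k$ primitive if it is the intersection of $\mathbb Z^k$ with a subspace. If $L$ has rank $r$ and an $r\times k$ basis matrix $A$, put $d(L)=\det(\sigma^2A\Sigma^{-1}A^T)$. Put $d(\{0\})=1$.

The row space of each $\lambda$ is spanned by a unique primitive $L$. Then $\lambda=\nu A$, where $\nu$ is a linearly independent $r$-tuple from $\Lambda$. Averaged over $\Lambda$, the terms belonging to $L$ contribute
$$
v^{-r}\int\frac{\varphi(G+\nu A)}{\varphi(G)}\,d\nu
=d(L)^{-n/2}\exp\Big(\tfrac12\operatorname{tr}\big[\Pi_L(\tilde G^T\tilde G-nI)\big]\Big).
$$
Here $\tilde G=G\Sigma^{-1/2}$, and $\Pi_L$ projects onto the row space of $A\Sigma^{-1/2}$. For every $L$, the exponent is at most $\frac k2\|\tilde G^T\tilde G-nI\|$, which has mean $O(\sqrt n)$.

The sum $\sum_Ld(L)^{-t}$ converges for large $t$. Indeed, $L$ is determined by the integer vector of $r\times r$ minors of $A$, and $d(L)$ is at least a constant times the squared length of this vector. Jensen's inequality over $\Lambda$ now gives
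$$
H(G\mid\Lambda,G\bmod\Lambda)\le-\frac n2\ln\min_Ld(L)+O(\sqrt n).\tag{10}
$$
This holds for any positive definite $\Sigma$.

*Step 2: the ensemble.* Take independent $X_l\sim\mathcal N(0,p_lI_n)$, and let
$$
D=(\Lambda,\;U_1\bmod\Lambda,\dots,U_k\bmod\Lambda).
$$
The streams are conditionally independent given $D$.

Complete $A$ to a unimodular matrix, and let $B$ consist of the last $k-r$ rows of its inverse transpose. Jacobi's identity for complementary minors and richness give
$$
d(L)/d(\mathbb Z^k)=\det(B\Sigma B^T/\sigma^2)\ge1 .
$$
So the minimum in (10) is attained at $L=\mathbb Z^k$.

Given $Y=\sum_lX_l+Z$, the matrix $(U_1,\dots,U_k)$ is a known shift of a copy of $G$. Its reduction modulo $\Lambda$ lies in a torus of volume $v^k$. Therefore
$$
I(D;Y)\le k\ln v-\mathsf h(G)+H(G\mid\Lambda,G\bmod\Lambda)=O(\sqrt n),
$$
because $k\ln v-\mathsf h(G)=\frac n2\ln d(\mathbb Z^k)$. Since $I(X;Y\mid D)=\frac n2\ln N-I(D;Y)$, condition (1) holds.

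Finally, $D$ determines $V\bmod\Lambda$, so
$$
F(N)-F(1)\le H(V\mid\Lambda,\,V\bmod\Lambda,\,V+Z).
$$
Given $V+Z$, the vector $V$ is Gaussian with variance $s/(1+s)\le\sigma^2$ per coordinate. The one-column case of (10) bounds the right side by $O(\sqrt n)$, which proves (2). ∎

**Lemma 4.** *A $\sigma^2$-rich group of total power $P'$ remains $\sigma^2$-rich after adding a stream with gain $h$ and power $p$, provided that*
$$
\frac{h^2p}{N}\cdot\frac{1+P'}{1+P'+p}\ge\sigma^2.\tag{11}
$$

*Proof.* Let $u_0$ belong to the new stream. Let $(u',y')$ refer to the old group and $(u,y)$ to the enlarged one. The left side of (11) is $\operatorname{Var}(u_0\mid y)$, and $\operatorname{Cov}(u'\mid y,u_0)=\operatorname{Cov}(u'\mid y')$. Let $B$ have $j$ independent integer rows.

Suppose that deleting the new column leaves a matrix $B'$ of rank $j$. Conditioning on $u_0$ gives
$$
\det\operatorname{Cov}(Bu\mid y)\ge\det\operatorname{Cov}(B'u'\mid y')\ge\sigma^{2j}.
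$$

Otherwise the row space of $B$ contains the new unit vector. Replace $B$ by a basis of all integer vectors in this space, which does not increase the determinant. The basis can be chosen to consist of that unit vector and $j-1$ rows $B'$ supported on the old streams. Then
$$
\det\operatorname{Cov}(Bu\mid y)=\operatorname{Var}(u_0\mid y)\det\operatorname{Cov}(B'u'\mid y')\ge\sigma^{2j}.\qquad∎
$$

These two lemmas already give a result at every power level.

**Theorem 2.** *Let $N_i=1+P_1+\dots+P_i$ and $N_0=1$. The interference is harmless if*
$$
S_i\ge\frac{S}{1+S}\cdot\frac{N_i}{N_{i-1}}\qquad\text{for all }i.
$$
*For given $K$ and $P$, the infimum $\mathsf{INR}_K$ of the harmless interference powers, over all power splits and nonzero gains, satisfies*
$$
KN^{1/K}-K\;\le\;\mathsf{INR}_K/N\;\le\;KN^{1/K}-1 .
$$

*Proof.* Take $\sigma^2=S/(1+S)$ and add the users one at a time by Lemma 4. Lemmas 3 and 1 give the first claim. For the upper bound, choose $N_i=N^{i/K}$ and $S_i=S/K$ with $1+S=KN^{1/K}$. The lower bound is (7). ∎

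For example, at $P=40$ dB the combined condition asks for $\mathsf{INR}\approx80$ dB. Theorem 2 gives a harmless channel with nine users per cell below 53.9 dB. By (6), no number of users can go below 51.8 dB.

### C. Sum capacity with logarithmically strong combined interference

The channels used for the upper bound in Theorem 2 have very unequal powers and specially matched gains. We now consider cells whose gains are comparable and are not chosen by the designer.

**Definition 3.** A probability density $f$ is *regular* if it is bounded, has second moment one, and is supported in $\{\xi_{\min}\le|x|\le\xi_{\max}\}$ for some $0<\xi_{\min}<\xi_{\max}<\infty$.

**Theorem 3.** *Fix a regular density $f$ and $\varepsilon>0$. Let $h_i=\sqrt g\,\xi_i$, where the $\xi_i$ are drawn independently from $f$, and suppose that*
$$
\max_iP_i\le\frac{P}{2\xi_{\max}^2\ln P}.\tag{12}
$$
*With probability tending to one as $P\to\infty$, uniformly in $K$ and the power split, the following holds for all $g>0$:*
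$$
\begin{aligned}
C_\Sigma&=\ln(1+P)&&\text{if }\ \mathsf{INR}\ge(e+\varepsilon)\,P\ln P,\\
C_\Sigma&<\ln(1+P)&&\text{if }\ \mathsf{INR}\le(1+\sqrt2-\varepsilon)\,P\ln P.
\end{aligned}
$$

For equal powers, (12) says that $K\ge2\xi_{\max}^2\ln P$. By (7), this order cannot be reduced.

The scheme activates slightly more than $\ln P$ users at a time, each arriving at the other receiver with power $eN$. We must show that such a group is usually rich. Richness resembles the stability of a lattice, which is typical for Haar-random lattices of large dimension [20]. Here only $k$ gains are random, so a direct count is needed. Schmidt [21] counted sublattices asymptotically in fixed dimension, and the next bound is uniform in the dimension. We write $\det M$ for the covolume of a lattice $M$ in its span.

**Lemma 5.** *For $1\le j\le k$, the sum of $(\det M)^{-k-1}$ over all rank-$j$ sublattices $M\subseteq\mathbb Z^k$ is at most $e^{7k\sqrt j}$.*

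*Proof.* For $l\ge j$, let $\mathcal Z_l$ be the sum of $(\det M)^{-l-1}$ over the rank-$j$ sublattices of $\mathbb Z^l$ that project injectively onto the first $j$ coordinates. Counting Hermite normal forms gives the classical identity $\mathcal Z_j=\zeta(2)\zeta(3)\cdots\zeta(j+1)<3$.

A lattice counted by $\mathcal Z_{l+1}$ has the form $\{(x,\langle x,y\rangle):x\in M\}$, where $M$ is counted by $\mathcal Z_l$ and $y$ lies in the dual lattice $M^*$. Its covolume is $\sqrt{1+\|y\|^2}\,\det M$.

Poisson summation gives, for $t>0$,
$$
\sum_{y\in M^*}e^{-t\|y\|^2}=\det M\,\Big(\frac\pi t\Big)^{j/2}\sum_{x\in M}e^{-\pi^2\|x\|^2/t}\le\det M\,\Big(1+\sqrt{\pi/t}\Big)^j .
$$
For the inequality, project $M$ into $\mathbb Z^j$ and use $\sum_{m\in\mathbb Z}e^{-\pi^2m^2/t}\le1+\sqrt{t/\pi}$.

Now let $t$ have the Gamma distribution with shape $j/2+1$ and scale one. Then $\mathbb E\,t^{-j/2}=1/\Gamma(j/2+1)\le(2e/j)^{j/2}$. Averaging over $t$ and using the triangle inequality in $L^j$, we get
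$$
\sum_{y\in M^*}(1+\|y\|^2)^{-j/2-1}\le\det M\,\Big(1+\sqrt{2\pi e/j}\Big)^j\le e^{5\sqrt j}\det M .
$$
Since $l\ge j$, this gives $\mathcal Z_{l+1}\le e^{5\sqrt j}\mathcal Z_l$.

Every rank-$j$ sublattice projects injectively onto some set of $j$ coordinates. The full sum is therefore at most $3\cdot2^ke^{5k\sqrt j}\le e^{7k\sqrt j}$. ∎

**Lemma 6.** *Fix $\theta\in(0,1)$ and a bounded density with compact support not containing zero. Let $\eta\in\mathbb R^k$ have i.i.d. entries with this density. Let $w=\alpha\eta$, where the constant $\alpha>0$ is such that $1+\|w\|^2\le e^{(1-\theta)k}$ surely. Put*
$$
Q=I-\frac{ww^T}{1+\|w\|^2}.
$$
*With probability tending to one as $k\to\infty$, uniformly in $\alpha$, every integer matrix $B$ with $j\ge1$ independent rows satisfies $\det(BQB^T)>e^{-j}$.*

*Proof.* Constants $C$ depend only on $\theta$ and the density. If the rows of $B$ generate the lattice $M$, then
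$$
\det(BQB^T)=(\det M)^2\;\frac{1+\operatorname{dist}(w,\operatorname{span}M)^2}{1+\|w\|^2}.
$$
Say that $M$ *fails* if this is at most $e^{-j}$.

*Large rank.* If $M$ fails, then
$$
(\det M)^2\le e^{(1-\theta)k-j},\qquad \operatorname{dist}(\eta,\operatorname{span}M)\le\frac{\|\eta\|\,e^{-j/2}}{\det M}.\tag{13}
$$
In particular $j<k$. The vector $\eta$ has density at most $C^k$ and norm at most $C\sqrt k$. A ball of radius $\rho\sqrt k$ in dimension $d\le k$ has volume at most $C^k\rho^d$. We apply this both in $\operatorname{span}M$ and in its orthogonal complement. A lattice satisfying the first inequality of (13) thus fails with probability at most
$$
C^k\Big(\frac{e^{-j/2}}{\det M}\Big)^{k-j}\le C^k\,e^{k/2-\theta jk/2}\,(\det M)^{-k-1}.
$$
By Lemma 5, some lattice of rank $j$ fails with probability at most $\exp\{k(C+7\sqrt j-\theta j/2)\}$. Choose a constant $j_0\ge1$ so that this is at most $e^{-k}$ for all $j>j_0$. These ranks contribute at most $ke^{-k}$.

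*Small rank.* Put $R=(2j_0)^{j_0}$. We first show that, with probability tending to one,
$$
b\in\mathbb Z^k,\quad b^TQb\le R\quad\Longrightarrow\quad\|b\|^2\le4R.\tag{14}
$$
This is a least-common-denominator estimate of the kind used in [22]. We have
$$
b^TQb=\min_t\big(\|b-tw\|^2+t^2\big).
$$
So $b^TQb\le R$ gives a $\tau$ with $|\tau|\le\alpha\sqrt R\le Ce^{k/2}$ and $\|b-\tau\eta\|^2\le R$.

Let $\eta_{\max}$ bound the entries of $\eta$ in absolute value. If $|\tau|\le1/(2\eta_{\max})$, then $|b_l|\le2|b_l-\tau\eta_l|$ for every $l$, and hence $\|b\|^2\le4R$.

Cover the remaining range of $\tau$ by at most $C^k$ of its points, spaced $k^{-1/2}$ apart. A violation of (14) puts $\tau\eta$ within distance $\sqrt R+\eta_{\max}$ of $\mathbb Z^k$ at one of these points. At each such point, $|\tau|$ is bounded away from zero, so the entries of $\tau\eta$ modulo one are independent with densities at most $C$. The total probability is therefore at most $C^k(C/\sqrt k)^k\to0$. This proves (14).

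The entries of $w$ have comparable sizes. So for large $k$, we have $x^TQx\ge\frac12\|x\|^2$ on every coordinate subspace of dimension at most $4Rj_0$. Together with (14), this gives $b^TQb\ge\frac12$ for all nonzero integer vectors $b$.

Suppose now that a lattice $M$ of rank $j\le j_0$ fails. Minkowski's second theorem provides independent $b_1,\dots,b_j\in M$ with
$$
\prod_ib_i^TQb_i\le j^j\det(BQB^T)\le j^j .
$$
Each factor is then at most $R$. By (14), $M$ lies in a coordinate subspace of dimension at most $4Rj_0$. This gives $\det(BQB^T)\ge2^{-j}(\det M)^2>e^{-j}$, a contradiction. ∎

*Proof of Theorem 3.* The second assertion follows from (6). By (12) and Chebyshev's inequality, $\mathsf{INR}/(gP)=\sum_iP_i\xi_i^2/P$ tends to one in probability. In view of the scaling property in Lemma 1, it suffices to prove harmlessness with probability tending to one when
$$
g=(1+4\delta)\,e\ln P,
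$$
for each fixed $\delta\in(0,\frac14]$.

*Step 1: selecting a group.* Given the gains, put user $i$ into a random set $\mathcal T$ independently with probability
$$
\pi_i=(1-\delta)S_i/e .
$$
By (12), $\pi_i\le1$. A selected user gets a stream of power $p_i=eN/h_i^2$, so that $\pi_ip_i=(1-\delta)P_i$. Let $P_{\mathcal T}=\sum_{i\in\mathcal T}p_i$.

Under the joint law of the gains and the selection, the following hold.

- The size $|\mathcal T|$ has mean $\mu=(1-\delta)gP/(eN)$ and variance at most $\mu$. Here $(1+2\delta-o(1))\ln P\le\mu\le2\ln P$.
- The power $P_{\mathcal T}$ has mean $(1-\delta)P$ and variance $O(P^2/\ln P)$.
- Given $\mathcal T$, the selected $\xi_i$ are i.i.d. with density $x^2f(x)$.

For the selected group, Definition 2 gives $\Sigma=eQ$, where $Q$ is as in Lemma 6 with $w_i=\sqrt{eN/g}\,/\xi_i$. Call $\mathcal T$ *usable* if
$$
(1+\delta)\ln P<|\mathcal T|<3\ln P,\qquad P/2<P_{\mathcal T}<(1-\delta/2)P,
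$$
and the conclusion of Lemma 6 holds. A usable set is $1$-rich.

The conditions on size and power hold with probability $1-o(1)$, by Chebyshev's inequality. For $k=|\mathcal T|$ in the stated range and large $P$, we have surely $1+\|w\|^2\le CP\le e^{(1-\delta/2)k}$. So Lemma 6 applies, and $\mathcal T$ is usable with probability $1-o(1)$.

By Markov's inequality, the gains satisfy
$$
\Pr(\mathcal T\text{ is usable}\mid\xi)\ge1-\delta\tag{15}
$$
with probability tending to one. Fix such gains, and from now on draw $\mathcal T$ conditioned on being usable.

*Step 2: spending the remaining power.* To reach the sum capacity exactly, the cell must transmit with total power $P$ in every block. By (15), the selected streams use on average at most $\pi_ip_i/(1-\delta)=P_i$ of the power of user $i$. Let $r_i\ge0$ be the unused part. Then
$$
r:=\sum_ir_i=\mathbb E[P-P_{\mathcal T}]>0 .
$$

Independently of $\mathcal T$, choose one user $i_0$ with $\Pr(i_0=i)=r_i/r$, and give it an additional stream of power $P-P_{\mathcal T}$. If $i_0\in\mathcal T$, it transmits the sum of its two streams. Every resulting group has total power $P$, and every user has average power exactly $P_i$.

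For the additional stream, the left side of (11) is at least
$$
\frac{\xi_{\min}^2\,g\,\delta P}{2N}\cdot\frac12 ,
$$
which exceeds one for large $P$. By Lemma 4, the enlarged group is $1$-rich, so Lemma 3 applies to it.

Include $(\mathcal T,i_0)$ in $D$, and use the ensemble of Lemma 3 for each of its finitely many values. Conditions (1) and (2) survive this averaging. Lemma 1 now gives $C_\Sigma=\ln N$. ∎

In very large cells, the gains need not be random at all.

**Corollary 1.** *Fix a regular $f$ and $\varepsilon>0$. For every sufficiently large $P$ and every $g\ge(e+\varepsilon)\ln P$, the following holds. Let $P_i=P/K$ and $h_i=\sqrt g\,\xi_i^{(K)}$. Suppose that $\xi_{\min}\le|\xi_i^{(K)}|\le\xi_{\max}$, and that the empirical distribution of the $\xi_i^{(K)}$ converges weakly to $f$ as $K\to\infty$. Then the interference is harmless for all sufficiently large $K$.*

*Proof.* By Lemma 1, we may take $g=(1+4\delta)e\ln P$ with $\delta=\min\{\frac14,\frac{\varepsilon}{4e}\}$. Use the same selection rule, which now has $\pi_i=\mu(\xi_i^{(K)})^2/K$.

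As $K\to\infty$, the selected values converge in law to a Poisson($\mu$) number of i.i.d. samples from $x^2f(x)$. This limit has the three properties listed in Step 1. For large $P$, it is therefore usable with probability greater than $1-\delta$.

For each size, usability is an open condition on the selected values. Its inequalities are strict, and $Q\succeq I/(1+\|w\|^2)$ leaves locally only finitely many lattices to check. By the portmanteau theorem, (15) holds for all large $K$. Step 2 applies unchanged. ∎

The corollary covers, for instance, equally spaced gains whose ratios are all rational.

## IV. Conclusion

The combined interference power at which two symmetric Gaussian MACs keep their interference-free sum capacity depends strongly on the number of users. For equal cross gains, $P(1+P)$ is necessary. For cells with many users and a regular spread of gains, the threshold was shown to lie asymptotically between $(1+\sqrt2)P\ln P$ and $eP\ln P$. The lower bound holds for all nonzero gains and any number of users.

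The exact constant is not determined here. Taking $U\sim\mathcal N(0,eI)$ and a Gaussian $W$ of large variance shows that the constant in Lemma 2 cannot be less than $1/(2e)$. If the lemma holds with that value, the proof of Theorem 1 shows that the constant $e$ is optimal.

## References

[1] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Inf. Theory*, 1971; H. Liao, "Multiple access channels," Ph.D. thesis, Univ. of Hawaii, 1972.

[2] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, 1975.

[3] S. Sridharan, A. Jafarian, S. Vishwanath, and S. A. Jafar, "Capacity of symmetric K-user Gaussian very strong interference channels," arXiv:0808.2314.

[4] A. Chaaban, A. Sezgin, B. Bandemer, and A. Paulraj, "On Gaussian multiple access channels with interference: Achievable rates and upper bounds," arXiv:1103.2501.

[5] R. Fritschek and G. Wunder, "On multiuser gain and the constant-gap sum capacity of the Gaussian interfering multiple access channel," arXiv:1705.04514.

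[6] C. Suh and D. Tse, "Interference alignment for cellular networks," *Proc. Allerton Conf.*, 2008.

[7] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[8] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[9] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," arXiv:0908.2119.

[10] O. Ordentlich, U. Erez, and B. Nazer, "The approximate sum capacity of the symmetric Gaussian K-user interference channel," arXiv:1206.0197.

[11] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463.

[12] A. Pastore, S. H. Lim, C. Feng, B. Nazer, and M. Gastpar, "A unified discretization approach to compute–forward: From discrete to continuous inputs," *IEEE Trans. Inf. Theory*, 2023.

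[13] A. Campello, D. Dadush, and C. Ling, "AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping," *IEEE Trans. Inf. Theory*, 2019.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[15] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," arXiv:1206.0489.

[16] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.

[18] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[19] C. A. Rogers, "Mean values over the space of lattices," *Acta Math.*, 1955.

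[20] U. Shapira and B. Weiss, "A volume estimate for the set of stable lattices," *C. R. Math. Acad. Sci. Paris*, 2014.

[21] W. M. Schmidt, "Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height," *Duke Math. J.*, 1968.

[22] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.
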